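# Laplace Noise Is the Worst Case for High-Accuracy List-Decodable Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In list-decodable location estimation, an $\alpha$-fraction of the data comes from a known distribution $P$ on $\mathbb R^d$ shifted by an unknown vector $\mu$, and the rest is adversarial. Chen, Compton, Kane and Li showed that for Gaussian $P$, some entry of a list of size $2^{O(m)}$ can be brought within distance $\varepsilon$ of $\mu$, where $m=\log^2(1/\alpha)/\varepsilon^2$. We ask how far this guarantee extends beyond Gaussians.

We determine the worst-case list size for small $\varepsilon$, up to constants in the exponent. It is
$$\left(\frac1\alpha\binom{d+\lceil m\rceil}{d}\right)^{\Theta(1)}.$$
Product Laplace noise forces a list of this size, so dimension-free lists are impossible even for log-concave product distributions. Our main theorem is that no noise is worse. It assumes no moments, symmetry or independence, only a normalization of the one-dimensional marginals. We also obtain matching bounds on the number of trusted samples in semi-verified estimation. The key step uses a nonlinear elliptic equation to replace arbitrary noise by log-concave noise that hides shifts equally well, up to a constant factor.

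## 1 Introduction

When most of a dataset is corrupted, no single estimate of its center can be trusted. List-decodable learning [BBV08, CSV17] therefore asks for several candidates, one of which must be good. With $O(1/\alpha)$ candidates, the optimal error is of order $\sqrt{\log(1/\alpha)}$ for Gaussian inliers and $1/\sqrt\alpha$ for inliers of bounded covariance [DKS18, DK23].

Chen, Compton, Kane and Li [CCKL25] found that a longer list buys arbitrarily small error. For inliers drawn from $N(\mu,I)$, error $\varepsilon$ is achievable with $\exp(O(\log^2(1/\alpha)/\varepsilon^2))$ candidates in every dimension, and this is optimal when the dimension is large.

Their list size cannot be improved, but their assumption is strong, and their proof relies on Gaussian isoperimetry. For a general noise distribution of bounded covariance, the obvious approach is to place a net around each low-accuracy candidate. That gives a list exponential in $d$. This leaves a wide gap:

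*How much can high accuracy cost when the noise is not Gaussian, and which noise is the worst?*

### 1.1 Our Results

Let $P_t$ be the law of $X+t$ for $X\sim P$. We use the corruption model of [CCKL25].

**Definition 1.1.** A multiset $S$ of $n$ points is *$\alpha$-pure* for $P_\mu$ if it contains $\alpha n\in\mathbb N$ independent samples from $P_\mu$. The other points are arbitrary and may depend on these samples. An estimator knows $P,\alpha,\varepsilon$ and maps $S$ to a list. It *achieves error $\varepsilon$* if, for every $\mu$ and every adversary, with probability at least $0.99$ some entry is within Euclidean distance $\varepsilon$ of $\mu$.

To compare different noises we fix the unit of length.

**Definition 1.2.** $P$ has *unit scale* if $\Pr_{X\sim P}[|\langle X,v\rangle|\le1]\ge1/2$ for every unit vector $v$.

Examples include $N(0,I)$, any centered distribution with covariance at most $I/2$, and the spherical Cauchy distribution. Every distribution has unit scale after a dilation. Throughout, $d\ge1$, $0<\alpha\le1/2$, $0<\varepsilon\le1$, and
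$$\kappa=\log\frac1\alpha,\qquad m=\frac{\kappa^2}{\varepsilon^2},\qquad L_*=\frac1\alpha\binom{d+\lceil m\rceil}{d}.$$
Let $\mathrm{Lap}$ be the distribution with density $e^{-2\|x\|_1}$. Its covariance is $I/2$, so it has unit scale.

**Theorem 1.3 (lower bound).** There are universal constants $c_0,c>0$ such that if $\varepsilon\le c_0\kappa$ and $P=\mathrm{Lap}$, then any estimator achieving error $\varepsilon$ needs list size at least $L_*^c$, whatever the sample size.

The proof of Theorem 1.3 is elementary. Our main result is that no other example does better.

**Theorem 1.4 (Laplace is the worst case).** There is a universal constant $C$ such that for every $P$ of unit scale and every $n\ge L_*^C$, some estimator achieves error $\varepsilon$ with list size at most $L_*^C$.

For $m\le d$, the worst-case list size is thus $(1+d/m)^{\Theta(m)}$, compared with $2^{O(m)}$ for Gaussians. For constant $\alpha$ and $\varepsilon$, every noise admits a list of size $\mathrm{poly}(d)$ from $\mathrm{poly}(d)$ samples. The result is statistical: our estimator is not efficient. We do not determine the trade-off for $\varepsilon>1$.

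In *semi-verified* estimation [CSV17], the estimator also receives independent trusted samples from $P_\mu$ and must output one point. For Gaussians, $O(m/\varepsilon^2)$ trusted samples suffice [CCKL25]. In general, one logarithmic factor must be added.

**Corollary 1.5.** Let $\varepsilon\le c_0\kappa$ and $m\le d$. Given an $\alpha$-pure set of size at least $L_*^C$,
$$O\!\left(\frac{\log^2(1/\alpha)}{\varepsilon^4}\,\log\Big(1+\frac dm\Big)\right)$$
trusted samples suffice for error $\varepsilon$ with probability $0.9$, for every $P$ of unit scale. For $P=\mathrm{Lap}$ this many are necessary up to a constant factor, however large the $\alpha$-pure set is.

Theorem 1.4 rests on an inequality about the score $\nabla\log f$ of a density $f$.

**Theorem 1.6 (see Theorem 5.2 for a refinement).** For every $C^1$ density $f$ of unit scale and every norm $\|\cdot\|$ on $\mathbb R^d$,
$$\mathbb E_{G\sim N(0,I)}\|G\|\le C\sqrt{\log(ed)}\int\|\nabla f\|.$$

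The logarithm is necessary, as $\mathrm{Lap}$ with the $\ell_\infty$ norm shows after smoothing.

### 1.2 Related work

The closest statistical work is [CCKL25]. We follow its plan of bounding the total success probability of maximum-likelihood decoding, applying Sudakov's inequality, and halving the radius repeatedly. For Gaussian noise, Mourtada [Mou23] relates the same functional to metric entropy. Recent work treats the related realizable contamination model for Gaussians [DKP26, VPHK26], and mean-shift contamination for general known noise [DIKL26].

The likelihood ratio bound behind Theorem 1.3 is the one behind the Laplace mechanism of differential privacy [DMNS06]. The packing numbers of the $\ell_1$ ball are due to Schütt [Sch84].

The closest geometric work is that of Bizeul [Biz26] and of Paouris and Pathak [PP26]. They show that, among suitably positioned convex bodies, the $\ell_1$ ball has essentially the largest mean width and, in [PP26], the largest covering numbers. For log-concave $f$ of bounded covariance, Theorem 1.6 follows from Bizeul's heat-flow argument, the comparison theorem of Eldan and Lehec [EL14], and the third-moment bound of [CK26, Let26]. Our refinement of that case adapts the eigenvalue estimates of Guan [Gua24] and [PP26]. Theorems 4.4 and 4.9 of [PP26] have the same shape, for measures attached to a convex body in Bobkov's position.

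The new step is the removal of convexity. It is motivated by the convexity of minimizers of anisotropic perimeter in a convex potential [CC06]. It uses Korevaar's maximum principle [Kor83]; see also [ALL97].

## 2 Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|x|$ for the Euclidean norm, $B(x,r)$ for a closed Euclidean ball, and $G$ for an independent $N(0,I)$ vector. For $\Lambda\succeq0$, let $|x|_\Lambda=\sqrt{x^\top\Lambda x}$. A set is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. Define
$$\psi(x)=x\log\Big(1+\frac dx\Big),\qquad \Psi(x)=\int_0^x\log\Big(1+\frac ds\Big)ds=\psi(x)+d\log\Big(1+\frac xd\Big).$$
Both functions are increasing, and $\Psi(ax)\le a\Psi(x)$ for $a\ge1$. We have $\Psi(x)\le3\psi(x)$ for $x\le d$, and $\Psi(x)\le3d\log(1+x/d)$ for $x\ge d$. The usual binomial estimates give $\Psi(j)/2\le\log\binom{d+j}{d}\le\Psi(j)$. Hence
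$$\log L_*=\Theta(\kappa+\Psi(m)).\tag{1}$$

We use the following known results.

**Theorem 2.1 (Sudakov [Sud69]).** If $U\subset\mathbb R^d$ is finite and $r$-separated, then $\mathbb E\max_{t\in U}\langle G,t\rangle\ge cr\sqrt{\log|U|}$.

**Theorem 2.2 (Borell [Bor74]).** For a log-concave vector $Z$ and any norm, $\mathbb E\|Z\|^2\le C(\mathbb E\|Z\|)^2$.

**Theorem 2.3 (Letwin [Let26]; see [Biz26, Corollary A.4]).** If $Z$ is log-concave with mean zero and identity covariance, then $\|\mathbb E[\langle Z,v\rangle ZZ^\top]\|_F^2\le8$ for every unit vector $v$.

The proof of Theorem 1.4 uses unit scale only through the next lemma.

**Lemma 2.4.** If $X$ has unit scale and $\Lambda\succeq0$ has trace one, then $\Pr[|X|_\Lambda\le20]\ge1/4$. Also $\Pr[|G|_\Lambda\le2]\ge3/4$.

*Proof.* Let $v\sim N(0,\Lambda)$ be independent of $X$. Then $\Pr[|\langle X,v\rangle|\le|v|]\ge1/2$ and $\Pr[|v|>3]\le1/9$, so $\Pr[|\langle X,v\rangle|\le3]\ge7/18$. Given $X$ with $|X|_\Lambda>20$, this event has probability at most $6/(20\sqrt{2\pi})<0.12$. The first claim follows because $7/18-0.12>1/4$. The second is Markov's inequality. ∎

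## 3 Technical overview

**The example.** As in [CCKL25], call $t$ *$\alpha$-consistent* with a distribution $D$ if $D\ge\alpha P_t$. The Laplace log-density is Lipschitz in $\ell_1$, so a whole $\ell_1$ ball of shifts is consistent with $\mathrm{Lap}$ itself. The list must cover this ball.

**Why the converse needs convex geometry.** Let $K$ be a symmetric convex body whose uniform measure has identity covariance. The density proportional to $\exp(-4d\|x\|_K)$ has unit scale, and all of $K/(4d)$ is $(1/e)$-consistent with it. So Theorem 1.4 must, in particular, show that no such body is harder to cover than the $\ell_1$ ball.

**From shifts to scores.** After Gaussian smoothing, shifting a density $f$ by $t$ multiplies it by at least $\exp(-\langle\nabla\log f,t\rangle-|t|^2/2)$. If a bounded set $U$ of shifts is consistent, the score must therefore be small on average in the norm $\max_{t\in U}|\langle\cdot,t\rangle|$. Theorem 1.6 then bounds the Gaussian width of $U$, and Sudakov's inequality bounds its covering number.

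**Removing convexity.** We look for a log-concave density whose score is as small as that of $f$ and whose covariance is bounded. For each trace-one matrix $\Lambda$ we solve
$$u-\operatorname{div}\big(\nabla H(\nabla u)\big)=|x|_\Lambda,$$
where $H$ is a smoothing of the norm. The solution is convex. Integrating the equation against a truncation of $f$ shows that $\min u$ is small. Integrating it against $e^{-d\,u}$ then shows that this log-concave measure has a small score and a small $\Lambda$-weighted variance. A fixed-point choice of $\Lambda$ bounds the variance in every direction.

## 4 List size lower bound

**Lemma 4.1.** Suppose the points of a finite set $T$ are all $\alpha$-consistent with one distribution $D$, and have pairwise distances greater than $2\varepsilon$. Then any estimator achieving error $\varepsilon$ has list size $L\ge0.49|T|$.

*Proof.* Fix $t\in T$ and write $D=\alpha P_t+(1-\alpha)Q_t$. Among $n$ samples from $D$, the number drawn from the first component is binomial with integer mean $\alpha n$, which is also its median. So with probability at least $1/2$ this number is at least $\alpha n$. Conditioned on that event, the sample is $\alpha$-pure for $P_t$.

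Thus, on input $D^{\otimes n}$, the list comes within $\varepsilon$ of $t$ with probability at least $0.49$. Each entry is that close to at most one point of $T$. Summing over $t$ proves the lemma. ∎

**Lemma 4.2.** If $\varepsilon\le c_0\kappa$, the ball $\{\|t\|_1\le\kappa/2\}$ contains a set $T$ with pairwise distances greater than $2\varepsilon$ and $|T|\ge\max(8,e^{c\Psi(m)})$. If $m\le d$, we may also take $T\subset B(0,C\varepsilon)$.

*Proof.* Let $C_0=9^4$, and first suppose $m\ge C_0d$. The $\ell_1$ ball contains a cube of volume $(\kappa/d)^d$, while $B(0,2\varepsilon)$ has volume at most $(9\varepsilon/\sqrt d)^d$. A maximal packing therefore has at least $(\sqrt{m/d}/9)^d\ge(m/d)^{d/4}$ points, which suffices.

Now suppose $m<C_0d$. Put $s=\lfloor m/(16C_0)\rfloor$, which is at least $3$ when $c_0$ is small, and $b=\lfloor d/s\rfloor\ge16$. A Hamming ball of radius $s/2$ in $[b]^s$ has at most $2^sb^{s/2}$ words. Greedy selection thus gives at least $b^{s/4}\ge8$ words at pairwise Hamming distance greater than $s/2$.

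Split $sb$ coordinates into $s$ blocks of size $b$. Encode a word by placing $\kappa/(2s)$ in the indicated position of each block. These vectors have $\ell_1$ norm $\kappa/2$ and squared length $\kappa^2/(4s)\in[4C_0\varepsilon^2,8C_0\varepsilon^2]$. Their squared distances exceed $\kappa^2/(4s)$. Finally, $\frac s4\log b\ge c\Psi(m)$. ∎

*Proof of Theorem 1.3.* By the triangle inequality, $\mathrm{Lap}_t\le e^{2\|t\|_1}\mathrm{Lap}$. So all points of the set $T$ in Lemma 4.2 are $\alpha$-consistent with $\mathrm{Lap}$, and
$$L\ge0.49|T|\ge|T|^{1/2}\ge\max(2,e^{c\Psi(m)}).$$
Lemma 4.1 also applies to a uniform mixture of $\lfloor1/\alpha\rfloor$ distant translates of $\mathrm{Lap}$. This gives $L\ge1/(5\alpha)$, hence $L^4\ge1/\alpha$. Now use (1). ∎

## 5 No noise is worse

Fix $X\sim P$ of unit scale, and let $p$ be the density of $X+G$. For a finite set $T$, define
$$W(T)=\int\max_{t\in T}p(y-t)\,dy.$$
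If all of $T$ is $\alpha$-consistent with one distribution, then $W(T)\le1/\alpha$.

**Theorem 5.1.** Let $k\ge1$ and $\varepsilon\le1$. If $T$ is $\varepsilon$-separated and $W(T)\le e^k$, then $\log|T|\le C\big(k+\Psi(k^2/\varepsilon^2)\big)$.

Call a density $f$ *confined* if $\Pr_{Y\sim f}[|Y|_\Lambda\le42]\ge1/22$ for every $\Lambda\succeq0$ of trace one. Given a norm, write $J(f)=\int\|\nabla f\|$.

**Theorem 5.2.** Let $f$ be a confined $C^1$ density, and let $\|\cdot\|$ be a norm with $\|x\|\le r|x|$ for all $x$. For every $q\ge1$,
$$\mathbb E\|G\|\le C\sqrt q\,(J(f)+r)+r\sqrt d\,e^{-q}.$$

We prove Theorem 5.2 in Section 6. First we deduce Theorems 5.1 and 1.4 from it.

### 5.1 Proof of Theorem 5.1

All balls in this proof have centers in $T$.

**Claim 5.3.** $T$ is covered by at most $7e^k$ balls of radius $R=44\sqrt{\min(7e^k,d)}$.

*Proof.* Otherwise $T$ contains $N=\lceil6e^k\rceil$ points at pairwise distances greater than $R$. Let $\Pi$ project onto their span, which has dimension $j\le\min(N,d)$. The cylinders $\{y:|\Pi(y-t)|\le22\sqrt j\}$ around these points are disjoint. By Lemma 2.4 with $\Lambda=\Pi/j$, each has mass at least $3/16$ under its own density $p(\cdot-t)$. So $W(T)\ge3N/16>e^k$, a contradiction. ∎

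**Claim 5.4.** For $t_0\in T$ and $r>0$, the set $T\cap B(t_0,r)$ is covered by $e^{C\psi(m_r)}$ balls of radius $r/2$, where $m_r=\max(k^2/r^2,k)$.

*Proof.* Let $U=(T-t_0)\cap B(0,r)$, and let $N$ be the size of a maximal $r/2$-separated subset of $U$. It suffices to bound $N$. If $m_r\ge d$, the volume bound $N\le5^d$ is enough, so assume $m_r<d$.

Put $\sigma=\max(1,r/\sqrt k)$. Let $f$ be the density of $Y=(X-X')/\sigma+G$, where $X'$ is an independent copy of $X$. It is smooth, positive and even, and it is confined by Lemma 2.4. In distribution, $\sigma Y$ is $X+G$ plus independent noise. Convolution cannot increase the integral of a maximum of densities, so
$$\int\max_{t\in U}f(y-t/\sigma)\,dy\le e^k.$$

Let $\rho=-\nabla\log f$. The function $\log f(y)+|y|^2/2$ is a logarithmic Laplace transform, hence convex. Therefore
$$f(y-t/\sigma)\ge f(y)\exp\left(\frac{\langle\rho(y),t\rangle}{\sigma}-\frac{|t|^2}{2\sigma^2}\right).$$
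Since $r^2/\sigma^2\le k$, Jensen's inequality gives $\mathbb E\max_{t\in U}\langle\rho(Y),t\rangle\le\frac32\sigma k$.

Consider the norm $\|x\|=\max_{t\in U}|\langle x,t\rangle|+r|x|/\sqrt d$, which is at most $2r|x|$. We have $0\in U$, the law of $\rho(Y)$ is symmetric, and $\int|\nabla f|\le\mathbb E|G|\le\sqrt d$. Hence $J(f)\le3\sigma k+r$.

Note that $r\le\sigma k$ and $\sigma^2k^2/r^2=m_r$. Theorems 2.1 and 5.2 now give
$$\log N\le C(q\,m_r+de^{-2q}).$$
Taking $q=1+\log(d/m_r)$ proves the claim. ∎

**Concluding Theorem 5.1.** Let $r_j=2^j\varepsilon$. Start with the cover of Claim 5.3, enlarged to the first radius $r_j\ge R$. Apply Claim 5.4 at radii $r_j,r_{j-1},\dots,r_0$. Each final ball has radius $\varepsilon/2$ and contains one point of $T$. So $\log|T|\le\log(7e^k)+C\sum_i\psi(m_{r_i})$.

We have $\psi(x)\le\frac43(\Psi(x)-\Psi(x/4))$. The radii $r_i\le\sqrt k$ therefore contribute at most $\frac43\Psi(k^2/\varepsilon^2)$ to the sum.

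Put $x=d/k$. There are at most $C\min(k,\log(e+x))$ radii between $\sqrt k$ and $2R$, and each contributes $\psi(k)=k\log(1+x)$. We compare their total with $\psi(k^2)=k^2\log(1+x/k)$.

- If $x\ge k^2$, then $1+x\le(1+x/k)^2$, so $k\psi(k)\le2\psi(k^2)$.
- If $x<k^2$, then $\log(e+x)\log(1+x)\le C\min(x,\sqrt x)\le C\min(x,k)\le Ck\log(1+x/k)$.

In both cases the total is at most $C\psi(k^2)\le C\Psi(k^2/\varepsilon^2)$. ∎

### 5.2 Finite samples: proof of Theorem 1.4

By Theorem 5.1 and (1), there is an integer $8\le N\le L_*^C$ such that every $\varepsilon/2$-separated set of $N$ points has $W>\alpha^{-2}$. Let $\eta=\min(\varepsilon,1/N)$ and $\Gamma=(\eta/\sqrt d)\mathbb Z^d$.

**Tests.** The first test is $h_0(x)=\min\{1,(21\sqrt d-|x|)_+\}$. There is one further test for each $N$-element set $U\subset\Gamma$ that contains $0$ and has diameter at most $84\sqrt d$. It is
$$h_U(x)=\mathbb E\,\omega_U(x+G),$$
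where $\omega_U(y)$ is the probability that a uniformly random maximizer of $u\mapsto p(y-u)$ over $U$ equals $0$. All tests take values in $[0,1]$ and are $1$-Lipschitz. There are at most $\exp(CNd\log(2d/\eta))$ of them.

**Estimator.** Call $t\in\Gamma$ *plausible* if every test $h$ satisfies
$$\frac1n\sum_{x\in S}h(x-t)\ge\alpha\Big(\mathbb Eh(X)-\frac1N\Big).\tag{2}$$
Output a maximal $\varepsilon/2$-separated set of plausible points.

**Accuracy.** The numbers $N,d,1/\varepsilon,1/\alpha$ are all at most $L_*^{O(1)}$. So for $n\ge L_*^C$, Hoeffding's inequality and a union bound show that, with probability $0.99$, every inlier average of $h(x-\mu)$ is at least $\mathbb Eh(X)-1/(2N)$.

The lattice point nearest to $\mu$ is within $\eta/2$ of it. The tests are nonnegative and $1$-Lipschitz, so this point is plausible whatever the outliers are. Some output point is therefore within $\varepsilon$ of $\mu$.

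**List size.** By Lemma 2.4, the right side of (2) is at least $\alpha/8$ for $h_0$. Translates of $h_0$ by points more than $42\sqrt d$ apart have disjoint supports. So the plausible points are covered by at most $8/\alpha$ balls of radius $42\sqrt d$.

Suppose one of these balls contains a set $T$ of $N$ output points. The definition of the tests gives
$$\sum_{t\in T}h_{T-t}(x-t)=1\ \text{ for all }x,\qquad\sum_{t\in T}\mathbb Eh_{T-t}(X)=W(T).$$
Summing (2) over $t\in T$ yields $W(T)\le1/\alpha+1\le\alpha^{-2}$, which contradicts the choice of $N$. The list therefore has at most $8N/\alpha\le L_*^C$ entries. ∎

## 6 The score inequality

Fix a norm with $\|x\|\le r|x|$, and write $w=\mathbb E\|G\|$.

### 6.1 Reduction to log-concave noise

**Theorem 6.1.** For every confined $C^1$ density $f$ with $J(f)<\infty$, there is an even log-concave $C^1$ density $\tilde f$ with covariance at most $I$ and $J(\tilde f)\le C(J(f)+r)$.

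Rescale the norm so that $J(f)+r=1$, and let $H(\xi)=\mathbb E\|\xi+d^{-3/2}G\|$. This function is smooth, even and convex, with bounded Hessian. The Hessian is positive definite, because each second directional derivative of a norm is a nonzero nonnegative measure. The triangle inequality and convexity give
$$|\langle\nabla H(\xi),z\rangle|\le\|z\|,\qquad\langle\nabla H(\xi),\xi\rangle\ge H(\xi)-H(0)\ge\|\xi\|-\frac1d.\tag{3}$$
Let $\mathcal S=\{\Lambda:\operatorname{tr}\Lambda=1,\ \Lambda\succeq I/(2d)\}$. The next lemma is proved in Appendix A.2.

**Lemma 6.2.** For each $\Lambda\in\mathcal S$ there is an even, convex, $1$-Lipschitz function $u_\Lambda\in C^2(\mathbb R^d)$ with bounded Hessian that solves
$$u-\operatorname{div}\big(\nabla H(\nabla u)\big)=|x|_\Lambda.\tag{4}$$
The difference $u_\Lambda(x)-|x|_\Lambda$ is bounded uniformly in $x$ and $\Lambda$. The map $\Lambda\mapsto u_\Lambda$ is continuous for locally uniform convergence.

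*Proof of Theorem 6.1.* Fix $\Lambda\in\mathcal S$, and write $u=u_\Lambda$ and $F=\nabla H(\nabla u)$. Since $u$ is even and convex, its minimum is $u(0)$.

**Testing against $f$.** The cutoff $\chi(x)=\min\{1,(43-|x|_\Lambda)_+\}$ is $1$-Lipschitz and compactly supported. Confinement gives $\int f\chi\ge1/22$. By (4), integration by parts and (3),
$$u(0)\int f\chi\le\int(\operatorname{div}F+|x|_\Lambda)f\chi\le\int\|\nabla(f\chi)\|+43\int f\chi.$$
The first term on the right is at most $J(f)+r=1$. Hence $u(0)\le65$.

**Testing against $e^{-d\,u}$.** Let $Z$ have density $f_\Lambda\propto e^{-d\,u}$ and covariance $\Sigma_\Lambda$. This density is even and log-concave. It decays exponentially, which justifies the following integrations by parts. By convexity,
$$\mathbb Eu(Z)-u(0)\le\mathbb E\langle\nabla u(Z),Z\rangle=1.$$
By (3),
$$\mathbb E\operatorname{div}F(Z)=d\,\mathbb E\langle F(Z),\nabla u(Z)\rangle\ge d\,\mathbb E\|\nabla u(Z)\|-1=J(f_\Lambda)-1.$$
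Taking expectations in (4) therefore gives $J(f_\Lambda)+\mathbb E|Z|_\Lambda\le67$. By Theorem 2.2, $\operatorname{tr}(\Lambda\Sigma_\Lambda)=\mathbb E|Z|_\Lambda^2\le C$.

**Choosing $\Lambda$.** Lemma 6.2 and dominated convergence show that $\Sigma_\Lambda$ is continuous in $\Lambda$. By Brouwer's theorem, some $\Lambda\in\mathcal S$ equals the Frobenius projection of $\Lambda+\Sigma_\Lambda$ onto $\mathcal S$. For this $\Lambda$,
$$\operatorname{tr}(\Lambda'\Sigma_\Lambda)\le\operatorname{tr}(\Lambda\Sigma_\Lambda)\le C\qquad\text{for all }\Lambda'\in\mathcal S.$$
Taking $\Lambda'=vv^\top/2+I/(2d)$ for unit vectors $v$ gives $\Sigma_\Lambda\preceq2CI$. Dividing $Z$ by $\sqrt{2C}$ makes the covariance at most $I$ and multiplies $J$ by $\sqrt{2C}$. ∎

### 6.2 Comparing log-concave and Gaussian vectors

**Lemma 6.3.** There is a universal $C_1\ge1$ with the following property. If $Z$ has an even log-concave density with covariance at most $I$, then for every $q\ge1$,
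$$\mathbb E\|Z\|\le C_1\sqrt q\,w+r\sqrt d\,e^{-q}.$$

By conditioning on large balls and rescaling by factors tending to one, we may assume that $Z$ has compact support.

We use the following standard facts about stochastic localization [Eld13, LV24, KL22]. There is a process $(\nu_t)_{t\ge0}$ of log-concave densities, driven by a Brownian motion $B$, that starts at the law of $Z$ and keeps its support. The barycenter $a_t$ and covariance $A_t$ of $\nu_t$ satisfy
$$da_t=A_t\,dB_t,\qquad dA_t=\sum_l\Xi_{l,t}\,dB^l_t-A_t^2\,dt,\qquad A_t\preceq I/t,\tag{5}$$
where $\Xi_{l,t}=\int(x-a_t)_l(x-a_t)(x-a_t)^\top d\nu_t$. The limit $a_\infty$ has the law of $Z$. We prove the next estimate in Appendix A.3.

**Lemma 6.4.** There is a universal $c_1\in(0,1]$ such that $\mathbb E\operatorname{tr}(A_t-4I)_+^2\le de^{-c_1/t}$ for $0<t\le c_1$.

*Proof of Lemma 6.3.* Put $t=c_1/(2q)$. Write $A_s=A'_s+A''_s$, where $A''_s=(A_s-4I)_+\mathbf 1_{s\le t}$. Then $0\preceq A'_s\preceq\beta(s)I$, where $\beta(s)=4$ for $s\le t$ and $\beta(s)=1/s$ afterwards. With an independent Brownian motion $B'$, let
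$$M=\int_0^\infty A'_s\,dB_s,\qquad M'=\int_0^\infty\big(\beta(s)^2I-A_s'^2\big)^{1/2}dB'_s.$$
By Lévy's characterization, both $M+M'$ and $M-M'$ have law $N(0,(16t+1/t)I)$. Averaging them gives $\mathbb E\|M\|\le w\sqrt{17/t}$. By the Itô isometry and Lemma 6.4,
$$\mathbb E\|a_\infty-M\|\le r\Big(\int_0^tde^{-c_1/s}ds\Big)^{1/2}\le r\sqrt d\,e^{-q}.\qquad∎$$

### 6.3 Combining ingredients: proofs of Theorems 5.2 and 1.6

We may assume $J(f)<\infty$. Let $Z\sim\tilde f$ be given by Theorem 6.1. Following [Biz26], set $h_s(x)=\mathbb E\|x+\sqrt sG\|$. The heat equation and integration by parts give
$$\frac d{ds}\mathbb Eh_s(Z)=-\frac12\int\langle\nabla h_s,\nabla\tilde f\rangle\le\frac12J(\tilde f).$$
Since $Z$ is centered, Jensen's inequality gives $\mathbb Eh_s(Z)\ge\sqrt s\,w$. With Lemma 6.3, we obtain
$$\sqrt s\,w\le C_1\sqrt q\,w+r\sqrt d\,e^{-q}+\frac s2J(\tilde f).$$
Taking $\sqrt s=2C_1\sqrt q$ yields $w\le2C_1\sqrt q\,J(\tilde f)+r\sqrt d\,e^{-q}$. This proves Theorem 5.2.

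For Theorem 1.6, note that $f$ is confined by Lemma 2.4. Let $r=\max_{|x|=1}\|x\|$, attained at $v$, so that $\|x\|\ge r|\langle x,v\rangle|$ for all $x$. Integrating $\partial_vf$ against $\langle x,v\rangle$ clipped to $[-1,1]$ gives $\int|\partial_vf|\ge1/2$. Hence $r\le2J(f)$. Now apply Theorem 5.2 with $q=\log(ed)$. ∎

## A Deferred proofs

### A.1 Proof of Corollary 1.5

Let $n_2$ be the number of trusted samples.

**Upper bound.** Fix a unit vector $v$, and let $F_v$ be the distribution function of $\langle X,v\rangle$. Unit scale gives an interval $(a,a+\varepsilon]$ of mass at least $\varepsilon/6$. Put $\tau=(F_v(a)+F_v(a+\varepsilon))/2$. Let $\hat\mu_v$ be the empirical $\tau$-quantile of the trusted samples projected on $v$, minus $a$. By Hoeffding's inequality, $|\hat\mu_v-\langle\mu,v\rangle|\le\varepsilon$ except with probability $2e^{-n_2\varepsilon^2/72}$.

Take the list of Theorem 1.4. With $n_2=C\varepsilon^{-2}\log L_*$, these estimates hold with probability $0.99$ for all directions $v$ joining two entries. Output any entry $t$ with $|\langle t,v\rangle-\hat\mu_v|\le2\varepsilon$ for all such $v$.

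An entry within $\varepsilon$ of $\mu$ qualifies, and any two qualifying entries are within $4\varepsilon$ of each other. So the error is at most $5\varepsilon$. Replace $\varepsilon$ by $\varepsilon/5$, and note that $\log L_*\le C\psi(m)$ when $m\le d$.

**Lower bound.** Draw $\mu$ uniformly from the set $T\subset B(0,C\varepsilon)$ of Lemma 4.2, and draw the untrusted data independently from $\mathrm{Lap}$. As in Lemma 4.1, the estimator identifies $\mu$ with probability at least $0.45$. Only the trusted samples carry information about $\mu$, and
$$\mathrm{KL}(\mathrm{Lap}_t\,\|\,\mathrm{Lap})=\sum_i\big(2|t_i|+e^{-2|t_i|}-1\big)\le2|t|^2\le C\varepsilon^2.$$
Fano's inequality gives $0.45\log|T|\le\log2+Cn_2\varepsilon^2$. Since $|T|\ge8$, we get $n_2\ge c\psi(m)/\varepsilon^2$. ∎

### A.2 Proof of Lemma 6.2

Bounds in this proof may depend on $d$ and $H$, but not on $\Lambda$. Write $g(x)=|x|_\Lambda$. Equation (4) reads $u-\operatorname{tr}(\nabla^2H(\nabla u)\nabla^2u)=g$. Call a solution *admissible* if it is $C^2$ and $1$-Lipschitz with bounded Hessian. For such a solution, $u-g$ is bounded.

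**Existence.** For $R\ge1$, extend $\min(g,R/\sqrt{2d})$ periodically from $[-R,R]^d$. It is constant on the boundary of the cube, so the extension $g_R$ is $1$-Lipschitz.

Let $\tilde H$ be $H$ plus a mollification of $(|\xi|-3)_+^2$ at scale less than one. Then $\tilde H=H$ on $B(0,2)$, and $\nabla^2\tilde H$ lies between two positive multiples of $I$. The functional $\int\tilde H(\nabla u)+\frac12(u-g_R)^2$ has a minimizer among periodic functions in $W^{1,2}$. This minimizer weakly solves
$$u-\operatorname{div}\nabla\tilde H(\nabla u)=g_R.$$

For $z\ne0$, put $v=(u(\cdot+z)-u)/|z|$. Subtracting the equation from its translate gives $v-\operatorname{div}(A\nabla v)=\gamma$, where $|\gamma|\le1$ and
$$A(x)=\int_0^1\nabla^2\tilde H\big((1-s)\nabla u(x)+s\nabla u(x+z)\big)\,ds$$
is uniformly elliptic. Testing with $(v-1)_+$ gives $\int(v-1)_+^2\le0$. As $z$ is arbitrary, $u$ is $1$-Lipschitz, and we may replace $\tilde H$ by $H$.

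Both $v$ and $\operatorname{div}(A\nabla v)$ are now bounded. The De Giorgi–Nash estimate [GT01, Theorem 8.24] bounds $v$ in $C^\theta$ on unit balls for some $\theta>0$, uniformly in $z$, $R$ and $\Lambda$. So $\nabla u$ and $A$ are uniformly $C^\theta$. The interior estimate for Hölder coefficients [GT01, Theorem 8.32 and Corollary 8.36] then bounds $v$ in $C^{1,\theta}$.

Thus $\nabla^2u$ is uniformly bounded and uniformly Hölder. By the equation, $u-g_R$ is uniformly bounded too. Letting $R\to\infty$, Arzelà–Ascoli yields an admissible solution of (4) with the same bounds.

**Convexity and uniqueness.** Let $u$ and $\bar u$ be admissible solutions. With $z=(x+y)/2$, set
$$\Phi(x,y)=2u(z)-\bar u(x)-\bar u(y).$$
This is bounded above because $g$ is convex. For $\delta>0$, the function $\Phi-\delta(\sqrt{1+|x|^2}+\sqrt{1+|y|^2})$ therefore attains a maximum.

At the maximum, $\nabla\bar u(x)$ and $\nabla\bar u(y)$ are within $\delta$ of $\nabla u(z)$. Varying $x$ and $y$ by the same vector gives
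$$2\nabla^2u(z)-\nabla^2\bar u(x)-\nabla^2\bar u(y)\preceq2\delta I.$$
Take the trace against $\nabla^2H(\nabla u(z))\succeq0$. Since $\nabla^2H$ is Lipschitz on the unit ball and $\nabla^2\bar u$ is bounded, the equation gives
$$\Phi(x,y)\le2g(z)-g(x)-g(y)+O(\delta)\le O(\delta)$$
at this point. So the penalized function is at most $O(\delta)$ everywhere. Letting $\delta\to0$ shows that $\Phi\le0$.

Taking $x=y$ and exchanging $u$ with $\bar u$ proves uniqueness. Taking $\bar u=u$ proves convexity. The function $u(-x)$ is also an admissible solution, so $u$ is even.

Finally, let $\Lambda_j\to\Lambda$. By the uniform bounds, every subsequence of $u_{\Lambda_j}$ has a further subsequence converging locally in $C^2$ to an admissible solution for $\Lambda$. By uniqueness, that limit is $u_\Lambda$. ∎

### A.3 Proof of Lemma 6.4

We run the iteration of [Gua24] with Theorem 2.3 as its input.

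**One step.** For $b\in[2,4]$ and $\beta\ge1$, define
$$\varphi(x)=\begin{cases}\beta^{-2}e^{\beta(x-b)},&x\le b,\\ \beta^{-2}+\beta^{-1}(x-b)+\frac12(x-b)^2,&x\ge b.\end{cases}$$
This function is $C^2$ and increasing, and $\varphi''$ is positive and nondecreasing.

Let $\lambda_i$ be the eigenvalues of $A_s$. Let $\tau_{ijl}$ be the third moments of $\nu_s$ in an eigenbasis, after centering and scaling to identity covariance. By (5) and Itô's formula, the drift of $\operatorname{tr}\varphi(A_s)$ is
$$\frac12\sum_{i,j,l}\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{\lambda_i-\lambda_j}\lambda_i\lambda_j\lambda_l\,\tau_{ijl}^2-\sum_i\lambda_i^2\varphi'(\lambda_i),$$
where the quotient means $\varphi''(\lambda_i)$ when $\lambda_i=\lambda_j$.

Each term of the first sum is at most $\lambda^3\varphi''(\lambda)\tau_{ijl}^2$, where $\lambda=\max(\lambda_i,\lambda_j,\lambda_l)$. Theorem 2.3 gives $\sum_{j,l}\tau_{ijl}^2\le8$ for each $i$. By the symmetry of $\tau$, the drift is at most $12\sum_i\lambda_i^3\varphi''(\lambda_i)$.

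For $0\le x\le8$ we have $x^3\varphi''(x)\le512\beta^2\varphi(x)$. For $8\le x\le1/s$ we have $\varphi(x)\ge x^2/8$, so $x^3\varphi''(x)\le8\varphi(x)/s$. With $M=6144$, the drift is thus at most $(M\beta^2+96/s)\operatorname{tr}\varphi(A_s)$. Compact support makes the local martingale part a martingale, and Grönwall's inequality gives
$$\mathbb E\operatorname{tr}\varphi(A_s)\le8^{96}e^{M\beta^2s}\,\mathbb E\operatorname{tr}\varphi(A_{s/8}).\tag{6}$$
Moreover, whenever $\beta\Delta\ge2$,
$$\tfrac12(x-b)_+^2\le\varphi(x)\le(x-b+\Delta)_+^2+e^{-\beta\Delta/2}.\tag{7}$$
To check the upper bound, split the line at $b-\Delta/2$ and at $b$.

**Iteration.** Let $\delta=1/(32M)$, and for $j\ge0$ put
$$t_j=8^{-j}t,\quad b_j=2+2^{1-j},\quad\beta_j=\frac{\delta4^j}t,\quad y_j=\frac{\delta2^j}{16t},\quad E_j=\mathbb E\operatorname{tr}(A_{t_j}-b_jI)_+^2.$$
Take $t$ below a universal constant, so that $2\cdot8^{96}\le e^{y_0/2}$. With $\Delta_j=b_j-b_{j+1}=2^{-j}$, we have $M\beta_j^2t_j=y_j/2$ and $\beta_j\Delta_j/2=8y_j$. So (6) and (7) give $E_j\le e^{y_j}(E_{j+1}+de^{-8y_j})$, that is,
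$$e^{y_j}E_j\le e^{y_{j+1}}E_{j+1}+de^{-6y_j}.$$

By (5), $A_s$ is at most $I$ plus a matrix martingale that starts at zero and has bounded diffusion coefficients. The exponential martingale inequality, applied entrywise, gives $\Pr[\|A_s\|_{\mathrm{op}}>2]\le2d^2e^{-c_Z/s}$ for some $c_Z>0$ depending on the law of $Z$. Since $A_s$ is bounded and $b_j\ge2$, it follows that $e^{y_j}E_j\to0$.

Telescoping gives $e^{y_0}E_0\le d\sum_je^{-6y_j}\le d$. Thus $\mathbb E\operatorname{tr}(A_t-4I)_+^2\le de^{-\delta/(16t)}$, which proves the lemma for a small enough $c_1$. ∎
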